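# The Cost of a Pseudo-Observation: Top Two Algorithms at Finite Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdan, Degenne, Baudry, de Heide and Kaufmann proved that six Top Two algorithms are asymptotically $\beta$-optimal for bounded distributions, and asked for bounds valid at every confidence level. We show that none of the six has a sample complexity nearly linear in the characteristic time $T$. For the four that use their Dirichlet sampler, the confidence-independent term has worst-case exponent exactly $3/2$: it is always $O(T^{3/2})$, and it can be $\Omega(T^{3/2}/\log^2T)$. The cause is the pseudo-observation placed at $0$. Discarding it with probability $1/2$ lowers the term to $O(T\log^2T)$ and preserves the leading constant. The two sampler-free algorithms can need $\Omega(T^2)$ samples with constant probability, whatever nondecreasing count penalty they use.

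## 1 Introduction

In best arm identification, a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Top Two algorithms [2, 3] pull a leader with probability $\beta$ and a challenger otherwise. Jourdan et al. [1] extended them to all distributions with a known bounded support, and analyzed six variants as $\delta\to0$. They single out as a pressing open problem a guarantee for every $\delta$ that would explain how well these algorithms perform.

One would hope for their asymptotic bound plus a remainder nearly linear in the characteristic time. We show that this fails for all six variants. We find the correct exponent for the four randomized ones, and we repair them.

### 1.1 Setting and related work

An instance $\boldsymbol F=(F_1,\dots,F_K)$ consists of distributions on $[0,1]$ with means $\mu_i\in(0,1)$. Arm $1$ is the unique best arm. For $x\in(0,1)$, the smallest Kullback–Leibler divergence from $F$ to a distribution on $[0,1]$ with mean at least $x$ is [6]
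$$\mathcal K^+(F,x)=\max_{0\le\lambda\le1}\mathbb E_{X\sim F}\log\Big(1+\lambda\,\frac{x-X}{1-x}\Big).\tag{1}$$
The reflection $(X,x)\mapsto(1-X,1-x)$ defines $\mathcal K^-(F,x)$. The characteristic time $T^\star$ is given by
$$\frac1{T^\star}=\max_{w}\ \min_{j\ne1}\ \inf_{0<x<1}\big\{w_1\mathcal K^-(F_1,x)+w_j\mathcal K^+(F_j,x)\big\},$$
where $w$ ranges over probability vectors. Adding the constraint $w_1=\beta$ defines $T^\star_\beta$.

Every $\delta$-correct algorithm needs at least $T^\star\log\frac1{2.4\delta}$ samples in expectation [4, 5]. Theorem 1 of [1] states that the stopping times of the six algorithms satisfy $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le T^\star_\beta$ when all means are distinct.

**Related work.** The closest finite-confidence results are upper bounds in parametric models. For Gaussian arms and a UCB leader, Jourdan and Degenne [7] obtain a bound whose leading constant is within a factor two of $T^\star_{1/2}$. Their remainder has order $(T^\star\log T^\star)^a$ for a tunable $a>1$. Nguyen and Dam [8] obtain the exact leading constant for EB-TCI on Bernoulli arms, with instance-dependent constants in the remainder and no matching lower bound. Balagopalan et al. [9] show that some elimination and confidence-bound methods may never stop.

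The sampler of [1] derives from Non-Parametric Thompson Sampling [10]; see also [11]. Belomestny et al. [12] give sharp boundary crossing probabilities for Dirichlet sums, provided both endpoints carry large pseudo-counts. We need pseudo-counts $0$ and $1$. In regret minimization, the prior is known to affect the optimality of Thompson sampling [13], and optimal algorithms are known to have heavy tails [14]. The loss found here occurs for a prior that is asymptotically $\beta$-optimal.

### 1.2 Contributions

For a fixed $\eta>0$, consider the worst case of $\mathbb E[\tau_\delta]-(1+\eta)T^\star_\beta\log(1/\delta)$ over all $\delta$ and all instances with $T^\star\le T$. We prove the following orders.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| TS-TC, TS-TCI, TS-RS, EB-RS, with the sampler of [1] | $T^{3/2}/\log^2T$ | $T^{3/2}$ |
| The same four, with our coin sampler | | $T\log^2T$ |
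| EB-TC, EB-TCI, any nondecreasing count penalty | $T^2$ | |

For TS-TC, TS-RS and EB-RS, a polynomial loss occurs under every Dirichlet process prior whose base measure is not concentrated at $1$. The lower bounds use instances with distinct means, so they lie within the scope of [1]. The upper bounds need only a unique best arm, and depend on the instance only through $T^\star$ and $T^\star_\beta$.

## 2 Top Two algorithms and their samplers

Each arm is first pulled once. After $n$ pulls, arm $i$ has count $N_{n,i}$ and empirical distribution $F_{n,i}$, and $\hat\imath_n$ is an arm with the largest empirical mean. We write $\mathbb P_n$ for probability given the first $n$ rounds, $I_{n+1}$ for the next arm pulled, and $\bar\beta=\min(\beta,1-\beta)$.

**Stopping and recommendation rules.** We keep those of [1]. Let
$$W_n(i,j)=\inf_{0<x<1}\big\{N_{n,i}\mathcal K^-(F_{n,i},x)+N_{n,j}\mathcal K^+(F_{n,j},x)\big\}.$$
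The algorithm returns $\hat\imath_n$ at the first time $n=\tau_\delta$ at which
$$\min_{j\ne\hat\imath_n}W_n(\hat\imath_n,j)>c(n,\delta):=\log\frac{K-1}\delta+2\log(1+n/2)+2 .$$
This is $\delta$-correct under any sampling rule [1, Lemma 2].

**Samplers.** Let $\alpha$ be a finite measure on $[0,1]$. For an arm with observations $X_1,\dots,X_m$, the sampler $\Pi^\alpha$ returns
$$\theta=\frac{\int x\,\Gamma(dx)+\sum_{t\le m}E_tX_t}{\Gamma([0,1])+\sum_{t\le m}E_t}.$$
The $E_t$ are independent standard exponentials. The independent random measure $\Gamma$ has independent masses on disjoint sets, with $\Gamma(S)\sim\mathrm{Gamma}(\alpha(S),1)$. This is the posterior law of the mean under a Dirichlet process prior with base measure $\alpha$. Different arms are sampled independently.

The *Dirichlet sampler* of [1] is $\Pi^{\delta_0+\delta_1}$, and the sampler of [10] is $\Pi^{\delta_1}$. The point $0$ was added in [1] so that re-sampling terminates. Our *coin sampler* uses $\Pi^{\delta_0+\delta_1}$ or $\Pi^{\delta_1}$ with probability $1/2$ each, independently for each arm and each call.

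**Sampling rules.** Let $a_{n,i}$ be the probability that arm $i$ maximizes a sampled vector $\theta$. All ties are broken uniformly. The leader $B_{n+1}$ is either $\hat\imath_n$ (EB), or a draw from $(a_{n,i})_i$ (TS). Given the leader $B$, the challenger $C_{n+1}$ is an arm $j\ne B$ that

- minimizes $W_n(B,j)$ (TC),
- minimizes $W_n(B,j)+\log N_{n,j}$ (TCI), or
- is drawn with probability $a_{n,j}/(1-a_{n,B})$ (RS).

An independent coin selects the leader with probability $\beta$. We call TS-TC, TS-TCI, TS-RS and EB-RS the *randomized algorithms*. By definition, all four satisfy
$$\mathbb P_n(I_{n+1}=i)\ge\bar\beta\,a_{n,i}\qquad\text{for every arm }i.\tag{2}$$

## 3 Finite-confidence bounds for bounded distributions

Fix $\beta\in(0,1)$.

**Theorem 1 (lower bound).** *For each randomized algorithm with the Dirichlet sampler, there is $c>0$ with the following property. For every large enough $T$, some instance with distinct means and $T^\star\le T$ satisfies*
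$$\mathbb E[\tau_\delta]\ge c\,\frac{T^{3/2}}{\log^2T}\qquad\text{for all }\delta\in(0,1).$$
*More generally, suppose that $b=\alpha([0,1-\kappa])>0$ for some $\kappa>0$. For TS-TC, TS-RS and EB-RS with the sampler $\Pi^\alpha$, the same holds with three arms and the bound $c\,T^{1+b/2}/\log^{2b}T$.*

The exponent $3/2$ is exact, and it is entirely due to the added point $0$.

**Theorem 2 (upper bound).** *For every $\eta>0$ there is $C=C(\beta,\eta)$ such that, for every $K$, every instance and every $\delta\in(0,1)$, each randomized algorithm satisfies*
$$\mathbb E[\tau_\delta]\le(1+\eta)\,T^\star_\beta\log\frac1\delta+\begin{cases}C\,(T^\star)^{3/2}&\text{with the Dirichlet sampler},\\ C\,T^\star\log^2(eT^\star)&\text{with the coin sampler}.\end{cases}$$

Thus, in the worst case and up to logarithms, the asymptotic regime of [1] begins at $\log(1/\delta)\approx\sqrt{T^\star}$. With the coin sampler it begins by $\log(1/\delta)\approx\log^2T^\star$. Theorem 2 also removes the distinct means assumption for these four algorithms, as conjectured in [1, Appendix D.3].

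**Sampler-free algorithms.** The algorithm recommended in [1] for bounded distributions is EB-TCI. Call a rule *count-penalized* if, after $n\ge K$ pulls, it always pulls one of the following:

- an arm with fewer than $\sqrt n$ pulls;
- the arm $\hat\imath_n$;
- a minimizer over $j\ne\hat\imath_n$ of $W_n(\hat\imath_n,j)+g_n(N_{n,j})$, where $g_n$ is nondecreasing.

The choice among these is arbitrary. The class contains EB-TC and EB-TCI, with or without an adaptive $\beta$ or $\sqrt n$ forced exploration.

**Theorem 3.** *For every $K\ge4$ there is a $K$-armed instance with $T^\star\le48K$ and means at least $K^{-5}/20$ apart, on which every count-penalized rule satisfies $\mathbb P(\tau_\delta\ge K^2/4)\ge3/32$ for all $\delta\in(0,1)$.*

On the same instance and for fixed $\delta$, the coin sampler algorithms need $O(K\log^2K)$ samples in expectation.

## 4 Sample complexity analysis

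This section explains the arguments. Full proofs are in the appendices.

**Waiting for the best arm.** Following Agrawal and Goyal [15], fix a level $u$ that separates $\mu_1$ from the other means. Let $p_m$ be the probability that $\theta_1>u$, given the first $m$ rewards of arm $1$. An underestimated best arm may wait about $1/p_m$ rounds for its next pull. Our main estimate bounds the total wait for an arbitrary $F_1$.

**Lemma 1.** *Let $0<u<\mu_1$, $d=\mu_1-u$ and $V=\mathbb E_{F_1}(X-u)^2$. For an absolute constant $C$,*
$$\sum_{m\ge1}\mathbb E\Big[\frac{\mathbf 1\{p_m\le1/9\}}{p_m}\Big]\le C\,\frac{V+d}{d^2}\log\frac ed+\begin{cases}0&\text{for }\Pi^{\delta_1},\\ C\sqrt V/d^2&\text{for }\Pi^{\delta_0+\delta_1}.\end{cases}$$

The point $0$ thus replaces a variance by a standard deviation. For a suitable $u$, both $V/d^2$ and $1/d$ are $O(T^\star)$, so $\sqrt V/d^2=O((T^\star)^{3/2})$. Outside these waiting rounds, we show that the leader is almost always correct and that the challengers are nearly optimally allocated.

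**Hard instances.** Since $\mathbb E[\tau_\delta]$ must be large while $T^\star$ is small, we make the suboptimal arms constant and nearly tied. Such arms challenge one another, as observed for EB-TC in [1, Appendix D.3].

In Theorem 1, all rewards lie within about $T^{-1/2}$ of $1$ and the gap is about $1/T$. An underestimated best arm then wins a draw only if the point $0$ receives an unusually small weight. This gives $\mathbb P(\tau_\delta>t)\gtrsim T/t$, up to logarithms, on an interval of $\log t$ of length about $\sqrt T$.

In Theorem 3, one noisy arm needs about $K$ samples and each other arm needs $O(1)$. A count penalty makes all the constant arms catch up with the noisy one.

## 5 Perspectives

The bound of [1] extends to every $\delta$ for its randomized algorithms, with a remainder of exponent $3/2$ and no smaller. One coin flip in the sampler makes the remainder nearly linear.

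The two lower bounds differ in nature. Theorem 1 is driven by exponentially rare runs on instances with exponentially close suboptimal means, so simulations are unlikely to reveal it. Theorem 3 holds with constant probability and polynomial gaps. We leave open the factor $\log^2T$ between Theorems 1 and 2, and whether $2$ is the exact exponent for EB-TCI.

## References

1. M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top Two algorithms revisited. NeurIPS, 2022.
2. D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
3. X. Shang, R. de Heide, E. Kaufmann, P. Ménard, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.
4. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
5. S. Agrawal, S. Juneja, P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. ALT, 2020.
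6. J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
7. M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023.
8. N. Nguyen, T. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
9. K. Balagopalan, T. N. Nguyen, Y. Zhao, K.-S. Jun. Fixing the loose brake: exponential-tailed stopping time in best arm identification. ICML, 2025.
10. C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. ALT, 2020.
11. D. Baudry, K. Suzuki, J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.
12. D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
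13. J. Honda, A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. AISTATS, 2014.
14. L. Fan, P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
15. S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.
16. T. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Transactions on Information Theory, 1996.
17. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

## A Outline and notation

Appendix B collects properties of $\mathcal K^\pm$. Appendix C bounds boundary crossing probabilities and proves Lemma 1. Appendices D, E and F prove Theorems 2, 1 and 3, respectively. The two lower bounds use only B.1.

We run the sampling rule forever, and we choose the challenger in every round before tossing the $\beta$-coin. Rewards are drawn in advance, and $\hat F_{i,m}$ is the empirical distribution of the first $m$ rewards of arm $i$. Symbols $G_k$ denote independent $\mathrm{Gamma}(k,1)$ variables. The positive constants $c,C$ may change between occurrences. They are absolute in Appendices B and C.

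## B Kinf for bounded distributions

### B.1 Elementary properties

In (1), put $z=(x-X)/(1-x)\ge-1$, so that $1+\lambda z=1-\lambda+\lambda\frac{1-X}{1-x}$. By Jensen's inequality, $\mathcal K^+(F,x)=0$ when $x$ is at most the mean of $F$. Moreover,
$$0\le\mathcal K^+(F,x')-\mathcal K^+(F,x)\le\log\frac{1-x}{1-x'}\qquad(0\le x\le x'<1).\tag{3}$$
Above the mean, $\mathcal K^+(\delta_v,x)=\log\frac{1-v}{1-x}$ and $\mathcal K^+(\mathrm{Ber}(p),x)=\mathrm{kl}(p,x)$. The reflected statements hold for $\mathcal K^-$. We use the following facts.

**(P1)** By (3), $\mathcal K^\pm(F,x)$ is $1$-Lipschitz in $\operatorname{logit}x$.

**(P2)** Let $n\ge2$, $v,w\in[0,n]$ and $J_n=[1/n,1-1/n]$. Restricting $\inf_x\{v\mathcal K^-(F,x)+w\mathcal K^+(F',x)\}$ to $J_n$ increases it by at most $2$. Indeed, moving $x$ to the nearest point of $J_n$ does not increase one term, and increases the other by at most $n\log\frac n{n-1}\le2$.

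**(P3)** By monotonicity, for all $v,w\ge0$ and every $x$, the same infimum is at least $\min\{v\mathcal K^-(F,x),w\mathcal K^+(F',x)\}$. Hence
$$T^\star\le H(x):=\frac1{\mathcal K^-(F_1,x)}+\sum_{j\ne1}\frac1{\mathcal K^+(F_j,x)}.$$

**(P4)** We have $1\le T^\star\le T^\star_\beta\le T^\star/\bar\beta$. For the first inequality take $x=1/2$. For the last, given any allocation $w$, some allocation with first coordinate $\beta$ dominates $\bar\beta w$.

**(P5)** If $z_1,\dots,z_m\ge-1$, then $\max_{\lambda\in[0,1]}\prod_i(1+\lambda z_i)\le(m+1)\int_0^1\prod_i(1+\lambda z_i)\,d\lambda$ [16]. The product is a nonnegative combination of the functions $\lambda^k(1-\lambda)^{m-k}$, each of which satisfies this bound.

### B.2 A separating level

**Lemma 2.** *Write $T=T^\star$. There is $u\in(\max_{j\ne1}\mu_j,\mu_1)$ such that, with $d$ and $V$ as in Lemma 1,*
$$H(u)\le4T,\qquad d\ge\frac1{4T},\qquad V\le16Td^2 .$$
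*Moreover, $\frac1{5T}\le u\le1-\frac1{4T}$ and $K-1\le4T\log(4T)$.*

*Proof.* Scale an optimal allocation to numbers $n_i$ with sum $T$. Then $n_1\mathcal K^-(F_1,x)+n_j\mathcal K^+(F_j,x)\ge1$ for all $x$ and all $j\ne1$. By continuity, some $u'\in(\max_{j\ne1}\mu_j,\mu_1)$ satisfies $n_1\mathcal K^-(F_1,u')=1/2$. Then $n_j\mathcal K^+(F_j,u')\ge1/2$, and (3) gives
$$\log\frac{\mu_1}{u'}\ge\frac1{2T},\qquad\log\frac{1-\mu_j}{1-u'}\ge\frac1{2T}.$$
Define $u<u'$ by $\log\frac{1-u}{1-u'}=\frac1{4T}$. Then $u>\mu_j$ and $n_j\mathcal K^+(F_j,u)\ge1/4$, so $H(u)\le4T$. Also $d\ge\frac{u'}{2T}+\frac{1-u'}{4T}\ge\frac1{4T}$.

If $V\le4d$, then $V\le16Td^2$. Otherwise, consider the concave function $\varphi(\gamma)=\mathbb E_{F_1}\log(1+\gamma(X-u))$, whose maximum on $[0,1/u]$ is $\mathcal K^-(F_1,u)$. Since $\log(1+y)\le y-y^2/4$ on $(-1,1]$, we have $\varphi(\gamma)\le\gamma d-\gamma^2V/4$ on $[0,1]$. Thus $\varphi(1)<0=\varphi(0)$, the maximum is attained in $[0,1]$, and $\frac1{2T}\le\mathcal K^-(F_1,u)\le d^2/V$.

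Finally, $1-u\ge d$ gives $\frac1{4T}\le\mathcal K^+(F_j,u)\le\log\frac1{1-u}\le\log(4T)$. Together with $H(u)\le4T$, this implies the last two claims. ∎

### B.3 Concentration

**Lemma 3.** *Let $n\ge\max(K,3)$, $\zeta\in(0,1/2]$ and $\ell=C_0\zeta^{-1}\log^2n$, where $C_0$ is a large absolute constant. With probability at least $1-Cn^{-2}$, for all arms $i$, all $m\le n$, all $x\in J_n$ and both signs,*
$$\big|m\mathcal K^\pm(\hat F_{i,m},x)-m\mathcal K^\pm(F_i,x)\big|\le\zeta m\mathcal K^\pm(F_i,x)+\ell .$$

*Proof.* Fix $i,m,x$ and, by symmetry, the sign $+$. Let $\lambda^*$ attain (1) for $F_i$. Put $Y=\log(1+\lambda^*z)$, $k=\mathbb EY=\mathcal K^+(F_i,x)$ and $L=\log n$. Then $Y\le L$. First-order optimality gives
$$\mathbb E\frac{1+\lambda z}{1+\lambda^*z}\le1\qquad\text{for all }\lambda\in[0,1],\tag{4}$$
and in particular $\mathbb Ee^{-Y}\le1$.

For $|s|\le1/(2L)$ and $y\le L$,
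$$e^{sy}-1-sy\le3Ls^2(e^{-y}-1+y).$$
For $y<0$ this follows by comparing power series. For $y\ge0$, the left side is at most $s^2y^2$, while $e^{-y}-1+y\ge y^2/(2+y)$. Hence $\log\mathbb Ee^{sY}\le sk+3Ls^2k$.

Let $\Sigma$ be the sum of the $m$ observed values of $Y$. Chernoff bounds with $s=\pm\zeta/(3L)$ give $|\Sigma-mk|\le\zeta mk+18L^2/\zeta$, except with probability $2n^{-6}$.

The difference $m\mathcal K^+(\hat F_{i,m},x)-\Sigma$ is nonnegative. By (P5) and (4), its exponential has mean at most $m+1$. It is therefore at most $6L+\log(m+1)$, except with probability $n^{-6}$.

Take a union bound over $i$, $m$, the signs, and a grid of $O(n^2)$ points of $J_n$ with logit spacing at most $1/n$. Extend to all of $J_n$ by (P1). ∎

## C Boundary crossing probability bounds

### C.1 Weighted sums of exponentials

A centered log-concave variable with variance $s^2$ is negative with probability at least $1/e$, and its density at $0$ is at least $1/(8s)$ [17, Lemmas 5.4 and 5.5]. We combine these facts with the classical method of exponential tilting.

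**Lemma 4.** *Let $z_1,\dots,z_k\ge-1$, with at least one equal to $-1$. Put*
$$p=\mathbb P\Big(\sum_iE_iz_i<0\Big),\qquad\Phi(\lambda)=\prod_i(1+\lambda z_i),\qquad s(\lambda)^2=\sum_i\frac{z_i^2}{(1+\lambda z_i)^2}.$$
*Then $1/p\le Ck\max_{[0,1]}\Phi$. If $p\le1/9$, then $\sum_iz_i>0$ and*
$$\frac1p\le C\int_0^{1-1/(2k)}\lambda\,s(\lambda)^2\,\Phi(\lambda)\,d\lambda.\tag{5}$$

*Proof.* Linear combinations of independent exponentials are log-concave. If $\sum_iz_i\le0$, then $p\ge1/e$ and there is nothing more to prove.

Otherwise $\Phi$ has a maximizer $\hat\lambda\in(0,1)$. Write $s=s(\hat\lambda)$. The variable $Z=\sum_iE_iz_i/(1+\hat\lambda z_i)$ is centered and log-concave, with variance $s^2$. Tilting gives
$$p=\Phi(\hat\lambda)^{-1}\,\mathbb E\big[e^{\hat\lambda Z}\mathbf 1\{Z<0\}\big].$$
The distribution function $\Psi$ of $Z$ is log-concave, so $\Psi(y)\le\Psi(0)e^{hy}$ with $h=\Psi'(0)/\Psi(0)$. Therefore
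$$\mathbb E\big[e^{\hat\lambda Z}\mathbf 1\{Z<0\}\big]=\int_{-\infty}^0\hat\lambda e^{\hat\lambda y}\big(\Psi(0)-\Psi(y)\big)dy\ge\frac{\Psi(0)\,h}{\hat\lambda+h}.$$
The two cited bounds now give
$$1/p\le(e+8\hat\lambda s)\,\Phi(\hat\lambda).\tag{6}$$
The numbers $y_i=\hat\lambda z_i/(1+\hat\lambda z_i)$ are less than $1$ and sum to $0$. So $\hat\lambda s\le\sum_i|y_i|\le2k$, which proves the first claim.

Now suppose that $p\le1/9$. If $\hat\lambda s\le1/2$, then $\log\Phi(\hat\lambda)=-\sum_i\log(1-y_i)\le\sum_iy_i^2\le1/4$. Then (6) gives $1/p\le(e+4)e^{1/4}<9$, a contradiction. Hence $\hat\lambda s>1/2$, and $1/p\le14\hat\lambda s\,\Phi(\hat\lambda)$.

For $\lambda\in[\hat\lambda,\hat\lambda+\frac1{2s}]$, write $\frac{1+\lambda z_i}{1+\hat\lambda z_i}=1+r_i$. Then $\sum_ir_i=0$ and $\sum_ir_i^2\le1/4$. It follows that
$$\Phi(\lambda)\ge e^{-1/4}\Phi(\hat\lambda),\qquad s(\lambda)\ge\tfrac23s,\qquad1-\lambda\ge\tfrac12(1-\hat\lambda)\ge\tfrac1{2k}.$$
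The last inequality uses $\sum_i(1+\hat\lambda z_i)^{-1}=k$. Integrating over this interval proves (5). ∎

### C.2 One arm and two arms

**Lemma 5.** *Use the Dirichlet sampler or the coin sampler. For an arm with $m$ observations and empirical distribution $\hat F$, and for $x\in(0,1)$,*
$$\frac{1-x}{Cm}\,e^{-m\mathcal K^+(\hat F,x)}\le\mathbb P(\theta>x)\le\mathbb P(\theta\ge x)\le e(m+1)\,e^{-m\mathcal K^+(\hat F,x)}.\tag{7}$$
*The reflected bounds hold for the lower tail. For $K\le t\le n$ and $i\ne j$,*
$$\frac{e^{-W_t(i,j)}}{Cn^3}\le\mathbb P_t(\theta_j>\theta_i)\le\mathbb P_t(\theta_j\ge\theta_i)\le Cn^4e^{-W_t(i,j)}.\tag{8}$$

*Proof.* Let $z_t=(x-X_t)/(1-x)$. For the lower bound in (7), apply Lemma 4 to these numbers together with $-1$ and $x/(1-x)$. The coin costs at most a factor $2$.

For the upper bound we use the Chernoff argument of [10]. The event $\theta\ge x$ implies $\sum_tE_tz_t\le E_0$, where $E_0$ is the weight of the point $1$. This has probability at most $(1-\lambda)^{-1}\prod_t(1+\lambda z_t)^{-1}$. Take $\lambda=\frac m{m+1}\lambda^*$, where $\lambda^*$ attains (1) for $\hat F$, and use $1+\lambda z_t\ge\frac m{m+1}(1+\lambda^*z_t)$. Both arguments apply to the lower tail with the points $0$ and $1$ exchanged, since discarding the point $0$ can only increase $\theta$.

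For the lower bound in (8), choose $x\in J_n$ by (P2) and use $\mathbb P_t(\theta_j>x)\,\mathbb P_t(\theta_i<x)$.

For the upper bound, take a grid $1/n=x_0<\dots<x_N=1-1/n$ with logit spacing at most $1/n$ and $N=O(n^2)$. If $\theta_j\ge\theta_i$, then $\theta_i\le x_0$, or $\theta_j\ge x_N$, or both $\theta_i\le x_{k+1}$ and $\theta_j\ge x_k$ for some $k$. By (7), (3) and (P1), each of these events has probability at most $Cn^2e^{-W_t(i,j)}$. ∎

### C.3 Proof of Lemma 1

Let $z=(u-X)/(1-u)$ with $X\sim F_1$, and let $g=-\mathbb Ez=d/(1-u)\in(0,1]$. Then $p_m$ is the probability in Lemma 4 for $m$ independent copies $z_1,\dots,z_m$ of $z$, together with $-1$ and $z_0$. Here $z_0=0$ for $\Pi^{\delta_1}$ and $z_0=u/(1-u)$ for $\Pi^{\delta_0+\delta_1}$. In both cases $1+z_0\le\frac1{1-u}\le\frac1d$. Set $m_*=\lceil2/d^3\rceil$.

**Terms with $m>m_*$.** If $p_m\le1/9$, then $z_0-1+\sum_{i=1}^mz_i>0$, so the empirical mean satisfies $\hat\mu\le u+1/m\le u+d/2$. Lemma 4 and (P5) give
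$$\frac1{p_m}\le\frac{Cm^2}d\int_0^1\prod_{i=1}^m(1+\lambda z_i)\,d\lambda .$$
If $\frac\lambda{1-u}\ge2d$, the product has mean $(1-\lambda g)^m\le e^{-2md^2}$. Otherwise, on $\{\hat\mu\le u+d/2\}$ it is at most $e^{2dm(u+d/2-\hat\mu)}$, whose mean is at most $e^{-md^2/2}$ by Hoeffding's lemma. Since $d\ge m^{-1/3}$, these terms contribute at most $C\sum_mm^{7/3}e^{-m^{1/3}/2}\le C$.

**Terms with $m\le m_*$.** Apply (5), enlarging the upper limit to $1-1/(2m_*+4)$. Put $v(\lambda)=\mathbb E\frac{(1-\lambda)z^2}{1+\lambda z}\le\mathbb Ez^2$. By independence, the expected integrand equals
$$\lambda(1-\lambda g)^m\Big[\frac{1+\lambda z_0}{1-\lambda}+\frac{(1-\lambda)z_0^2}{1+\lambda z_0}\Big]+\lambda m(1-\lambda g)^{m-1}v(\lambda)+z_0\lambda^2m(1-\lambda g)^{m-1}v(\lambda).$$

For the first term, $\sum_m\lambda(1-\lambda g)^m\le1/g$. Its total contribution is at most
$$\frac{(1+z_0)\log(2m_*+4)+z_0\log(1+z_0)}g\le\frac Cd\log\frac ed .$$

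For the second, $\int_0^1\lambda m(1-\lambda g)^{m-1}d\lambda\le\frac1{g^2(m+1)}$. Since $\mathbb Ez^2/g^2=V/d^2$, its total is at most $C\frac V{d^2}\log\frac ed$.

The third term vanishes for $\Pi^{\delta_1}$. In general, $\sum_m\lambda^2m(1-\lambda g)^{m-1}\le1/g^2$. The integral $\int_0^1\frac{(1-\lambda)z^2}{1+\lambda z}d\lambda$ is at most $z^2$ for $z\in[-1,0]$, and at most $z\log(1+z)$ for $z>0$. It is therefore at most $|z|^{3/2}$. Since $z\ge-1$ and $\mathbb Ez\le0$, we have $\mathbb E|z|\le2$, and Cauchy–Schwarz gives $\mathbb E|z|^{3/2}\le\sqrt{2\mathbb Ez^2}$. The total is at most $z_0\sqrt{2\mathbb Ez^2}/g^2\le\sqrt{2V}/d^2$. ∎

## D Unified analysis of the randomized algorithms

Write $T=T^\star$ and take $u$ from Lemma 2. Until D.3, constants depend only on $\beta$. Fix $\zeta\in(0,1/2]$ and let $\ell$ be as in Lemma 3. Call $n\ge3$ *admissible* if $n\ge C_1T\log^2n$, where $C_1$ is large enough in terms of $\beta$ and $\zeta$. By Lemma 2, admissible $n$ satisfy $K\le\zeta n$ and $u\in J_n$.

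### D.1 How often the leader is wrong

Compute $p_m$ under $\Pi^{\delta_0+\delta_1}$ for the Dirichlet sampler, and under $\Pi^{\delta_1}$ for the coin sampler. In both cases $\mathbb P_t(\theta_1>u)\ge p_{N_{t,1}}/2$. Call a time $t\ge K$ *stalled* if
$$\mathbb P_t\big(\max_{j\ne1}\theta_j\le u\big)\ge1/2\qquad\text{and}\qquad p_{N_{t,1}}\le1/9 .$$
Let $N^{\rm st}$ be the number of stalled times in the whole infinite run.

**Lemma 6.** *We have $\mathbb E[N^{\rm st}]\le CT^{3/2}$ for the Dirichlet sampler, and $\mathbb E[N^{\rm st}]\le CT\log(eT)$ for the coin sampler. For admissible $n$, with probability at least $1-Cn^{-2}$, at most $N^{\rm st}+CT\ell$ of the rounds $K+1,\dots,n$ have a leader other than $1$.*

*Proof.* At a stalled time with $N_{t,1}=m$, (2) gives $\mathbb P_t(I_{t+1}=1)\ge\bar\beta p_m/4$. Hence
$$\mathbb P(t\text{ stalled},\,N_{t,1}=m)\le\frac4{\bar\beta}\,\mathbb E\Big[\frac{\mathbf 1\{p_m\le1/9\}}{p_m}\mathbf 1\{N_{t,1}=m,\ I_{t+1}=1\}\Big].$$
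For each $m$, the last indicator is nonzero for at most one $t$. Summing over $t$ and $m$, and applying Lemmas 1 and 2, proves the first statement.

Call arm $1$ *settled* when $N_{t,1}\mathcal K^-(F_1,u)\ge4\ell$, and arm $j\ne1$ settled when $N_{t,j}\mathcal K^+(F_j,u)\ge4\ell$. After initialization, unsettled arms receive at most $4\ell H(u)\le16T\ell$ pulls. Let $U_t$ be the $\mathbb P_t$-probability that the next pull is of an unsettled arm.

Work on the event of Lemma 3. A settled arm then satisfies $N_{t,i}\mathcal K^\pm(F_{t,i},u)\ge\ell$, with the corresponding sign. So its empirical mean is strictly on the correct side of $u$. By (7), so is its sampled value, except with probability $n^{-3}$. We claim that every non-stalled $t<n$ satisfies
$$\mathbb P_t(B_{t+1}\ne1)\le36\,U_t/\bar\beta+n^{-2}.\tag{9}$$

- Suppose arm $1$ is settled. Under EB, a wrong leader is unsettled. Under TS, the leader is wrong and settled with probability at most $Kn^{-3}$. Since the leader is pulled with probability $\beta$, (9) follows.
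- Suppose arm $1$ is unsettled and $\mathbb P_t(\max_{j\ne1}\theta_j\le u)\ge1/2$. Then $p_{N_{t,1}}>1/9$, so $a_{t,1}\ge1/36$. By (2), $U_t\ge\bar\beta/36$.
- In the remaining case, the maximizer of $\theta$ is unsettled with probability at least $1/2-Kn^{-3}\ge1/4$. Again $U_t\ge\bar\beta/36$.

Finally, consider events $A_t$ with conditional probabilities $q_t$ given the past. Both $\exp\sum_t(\mathbf 1_{A_t}-2q_t)$ and $\exp\sum_t(q_t/2-\mathbf 1_{A_t})$ have mean at most $1$. So, except with probability $2n^{-2}$, each of $\sum_{t<n}\mathbf 1_{A_t}$ and $\sum_{t<n}q_t$ is at most twice the other plus $4\log n$.

Applied to pulls of unsettled arms, this gives $\sum_{t<n}U_t\le CT\ell$. Applied to wrong leaders at non-stalled times, together with (9), it gives the second statement. ∎

### D.2 How the challengers are allocated

For $j\ne1$ let
$$D_j(v,w)=T^\star_\beta\inf_x\{v\mathcal K^-(F_1,x)+w\mathcal K^+(F_j,x)\},$$
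and write $D_{t,j}=D_j(N_{t,1},N_{t,j})$. The function $D_j$ is concave, nondecreasing, upper semicontinuous and homogeneous of degree one. The next lemma is deterministic. As in [7], its proof considers the last time an over-sampled arm is the challenger.

**Lemma 7.** *Let $\eta\in(0,1/4)$ and $\zeta\le c\eta^3$, with $c$ small enough. Suppose that:*

*(a) at most $\zeta n$ of the first $n$ rounds are initial or have a wrong leader, and $|N_{t,1}-\beta t|\le\zeta n$ for all $t\le n$;*

*(b) $|T^\star_\beta W_t(1,j)-D_{t,j}|\le\zeta D_{t,j}+\zeta n$ for all $K\le t\le n$ and $j\ne1$;*

*(c) $T^\star_\beta W_t(1,C_{t+1})\le T^\star_\beta\min_{j\ne1}W_t(1,j)+\zeta n$ whenever $K\le t<n$ and $B_{t+1}=1$.*

*Then $T^\star_\beta\min_{j\ne1}W_t(1,j)>(1-\eta)n$ for some $t\in[K,n]$.*

*Proof.* Suppose not. For $y\le1$ define $x_j(y)=\min\{w\ge0:D_j(\beta,w)\ge y\}$. These functions are convex and nondecreasing, and they vanish for $y\le0$. By the definition of $T^\star_\beta$, $\sum_jx_j(1)\le1-\beta$. Fix $y=1-\eta/2$. Convexity gives
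$$\sum_jx_j(y)\le(1-\beta)y,\qquad x_j(y-h)\ge x_j(y)-\frac{2h}\eta x_j(1)\quad(h\ge0).\tag{10}$$

Let $t$ be the last time in $[K,n)$ at which $B_{t+1}=1$ and the challenger $j=C_{t+1}$ has $N_{t,j}\ge nx_j(y)$. Set $t=0$ if there is none. We claim that
$$t\le(1-\eta/4)n,\qquad N_{t,k}\ge t\,x_k(y)-\frac{C\zeta n}\eta x_k(1)\quad\text{for all }k\ne1.\tag{11}$$
This is clear if $t=0$. Otherwise, (a) and homogeneity give $D_{t,j}\ge ty-\zeta n/\beta$. By (b) and (c), $T^\star_\beta W_t(1,k)\ge ty-C\zeta n$ for every $k\ne1$. Our assumption then forces $ty\le(1-\eta+C\zeta)n$, which gives the first part of (11).

By (b) again, $D_{t,k}\ge ty-C\zeta n$. Put $t'=t+\zeta n/\beta$, so that $N_{t,1}\le\beta t'$. Then $D_k(\beta,N_{t,k}/t')\ge y-C\zeta n/t'$, and hence $N_{t,k}\ge t'x_k(y-C\zeta n/t')$. Now (10) gives the second part.

Among the rounds $t+1,\dots,n$ with leader $1$, arm $k$ is pulled at most $(nx_k(y)-N_{t,k})_++2$ times. By (10), (11) and (a), the suboptimal arms therefore receive at most
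$$(1-\beta)y(n-t)+C\zeta n/\eta$$
pulls in rounds $t+1,\dots,n$. By (a), they receive at least $(1-\beta)(n-t)-2\zeta n$. Since $n-t\ge\eta n/4$, we obtain $(1-\beta)\eta^2/8\le C\zeta/\eta$. This is false when $c$ is small enough. ∎

### D.3 Proof of Theorem 2

Take $\eta<1/4$ and $\zeta=c\eta^3$. Constants may now depend on $\eta$. Let $n$ be admissible. We check that, outside an event of probability $Cn^{-2}$, the inequality $N^{\rm st}\le\zeta n/2$ implies (a), (b) and (c).

For (a), Hoeffding's maximal inequality shows that, except with probability $2n^{-2}$, the number of $\beta$-coins selecting the leader by time $t$ is within $\sqrt{n\log n}$ of $\beta(t-K)$ for all $t\in[K,n]$. By Lemma 6, both quantities in (a) are then at most $N^{\rm st}+CT\ell+2K+\sqrt{n\log n}\le\zeta n$.

For (b), Lemma 3 and (P2) bound the difference by $\zeta D_{t,j}+CT^\star_\beta\ell$. By (P4) and admissibility, the second term is at most $\zeta n$.

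For (c), the challenger's cost exceeds the minimum by $0$ under TC, and by at most $\log n$ under TCI. Under RS, (8) gives
$$\frac{a_{t,j}}{1-a_{t,1}}\le\frac{\mathbb P_t(\theta_j\ge\theta_1)}{\max_{k\ne1}\mathbb P_t(\theta_k>\theta_1)}\le Cn^7\exp\Big(\min_{k\ne1}W_t(1,k)-W_t(1,j)\Big).$$
By a union bound over $t$ and $j$, the excess is always at most $11\log n$, except with probability $Cn^{-2}$. Admissibility gives (c).

Suppose in addition that $(1-2\eta)n\ge T^\star_\beta\log(1/\delta)$. Since $c(n,\delta)\le\log(1/\delta)+5\log n$, admissibility gives $T^\star_\beta c(n,\delta)\le(1-\eta)n$. At the time provided by Lemma 7, all costs $W_t(1,j)$ are positive, so $\hat\imath_t=1$ and the stopping condition holds. Therefore
$$\mathbb P(\tau_\delta>n)\le\frac C{n^2}+\mathbb P\Big(N^{\rm st}>\frac{\zeta n}2\Big)\qquad\text{for all }n\ge n_0:=\frac{T^\star_\beta\log(1/\delta)}{1-2\eta}+CT\log^2(eT).$$
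Summing over $n$ gives $\mathbb E[\tau_\delta]\le n_0+C+2\,\mathbb E[N^{\rm st}]/\zeta$. Apply Lemma 6 and rescale $\eta$. ∎

## E Lower bound for Dirichlet process samplers

Let $A$ be an integer with $A\ge\alpha([0,1])$. For the Dirichlet sampler take $\kappa=1/2$, $b=1$ and $A=2$. Constants depend on $\beta$, $\alpha$ and $\kappa$. All statements are for a large enough integer $M$.

### E.1 The instance

Set $\varepsilon=(\log M)^2/M$ and $\mu=1-\varepsilon$. Take $K=3$, except for TS-TCI, where $K=M$ and the sampler is the Dirichlet sampler.

- Arm $1$ returns $1$ with probability $(1+1/M)/2$, and $1-2\varepsilon$ otherwise. Its mean is $\mu+\varepsilon/M$.
- Each arm $j\ge2$ is constant, equal to $v_j$. The $v_j$ are distinct points of $[\mu,\mu+e^{-3M}]$.

At $x=\mu+\frac\varepsilon{2M}$ we have $\mathcal K^+(F_j,x)\ge\frac1{3M}$. Take $\gamma=\frac1{16\varepsilon M}\le1$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ to get
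$$\mathcal K^-(F_1,x)\ge\mathbb E\log(1+\gamma(X-x))\ge\frac{\gamma\varepsilon}{2M}-4\gamma^2\varepsilon^2=\frac1{64M^2}.$$
By (P3), $T^\star\le67M^2$. For $n\le e^M$ and distinct $j,k\ge2$, evaluating the cost at $x=v_k$ gives
$$W_n(j,k)\le2ne^{-3M}<\min\{\log(1+1/n),\ \varepsilon/6\}.\tag{12}$$

### E.2 Properties of the sampler

Let $u_1=\mu-\varepsilon/6$ and $u_2=\mu-\varepsilon/M$.

**Lemma 8.** *Let $K\le n\le e^M$. Suppose that arm $1$ has $m\le M$ observations, of which $s$ equal $1$, with $s/m\in[1/10,1/3]$. Put $R=2^m/\binom ms$. Then:*

1. *$\mathcal K^+(F_{n,1},u_1)\ge1/196$ and $\mathbb P_n(\theta_1\ge u_1)\le Ce^{-m/196}$.*
2. *$e^{m\mathcal K^+(F_{n,1},u_2)}\ge cR/m$ and $\mathbb P_n(\theta_1\ge u_2)\le C\varepsilon^b/R$.*
3. *$\mathbb P_n(\max_{j\ge2}\theta_j<\mu-y)\le Ce^{-y(n-m)/3}$ for $y\in(0,1)$.*
4. *$\mathbb P_n(\theta_k>\theta_j)\ge c\min(1,N_{n,k}/N_{n,j})^A$ for distinct $j,k\ge2$.*

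*Proof.* **Part 1.** At level $u_1$, the variable $z$ takes the values $-1$ and $5/7$, and its empirical mean is at least $1/7$. With $\lambda=1/14$, the empirical mean of $\log(1+\lambda z)$ is at least $\lambda/7-\lambda^2=1/196$. The Chernoff bound at the same $\lambda$ gives the second claim, because $\Gamma$ contributes a factor of at most $(1-\lambda)^{-A}$.

**Part 2.** At level $u_2$, the values of $z$ are $-1$ and $\rho=\frac{M-1}{M+1}$. Put $f=m-s$. Since $1+\lambda\rho\ge\rho(1+\lambda)$, $\rho^f\ge1/9$ and $s\le m/2$,
$$e^{m\mathcal K^+(F_{n,1},u_2)}\ge\frac{2^m}9\max_{0\le q\le1}q^s(1-q)^f\ge\frac{2^m}9\int_0^1q^s(1-q)^fdq=\frac R{9(m+1)}.$$

Points of $[0,1-\kappa]$ have $z\ge\kappa/(4\varepsilon)$, and all other points have $z\ge-1$. Using $\mathbb P(G_b\le y)\le Cy^b$, we get
$$\mathbb P_n(\theta_1\ge u_2)\le\mathbb P\Big(\frac\kappa{4\varepsilon}G_b\le G_{s+A}-\rho G_f\Big)\le C\varepsilon^b\,\mathbb E(G_{s+A}-\rho G_f)_+^b .$$
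View $G_{s+A}$ as an arrival time of a unit-rate Poisson process, and let $J$ count the arrivals before time $\rho G_f$. Then $J$ is negative binomial, and since $f\le M$,
$$\mathbb P(J=j)=\binom{f+j-1}j\Big(\frac{M-1}{2M}\Big)^j\Big(\frac{M+1}{2M}\Big)^f\le e\,h_j,\qquad h_j:=\binom{f+j}j2^{-f-j}.$$
We have $h_s=1/R$ and $h_{j-1}/h_j=2j/(f+j)$. Hence $h_j\le(2/3)^{s-j}/R$ for $j\le s$, and $h_j\le5^{j-s}/R$ for $j>s$.

Given $J=j<s+A$, the variable $G_{s+A}-\rho G_f$ is $\mathrm{Gamma}(s+A-j,1)$, whose $b$-th moment is at most $(s+A-j+b)^b$. Given $J\ge s+A$, it is nonpositive. Summing over $j$ gives $\mathbb E(G_{s+A}-\rho G_f)_+^b\le C/R$.

**Part 3.** If a constant arm has $N$ observations, then $\theta_j<\mu-y$ implies $\Gamma([0,1])>yG_N$. A Chernoff bound with parameter $1/2$ bounds the probability of this by $2^A(1+y/2)^{-N}\le2^Ae^{-yN/3}$. For $K=3$, multiply the two bounds.

For the Dirichlet sampler, $\theta_j<\mu-y$ forces the normalized weight of the point $0$ to exceed $y$. This has probability $(1-y)^{N+1}\le e^{-yN}$, and multiplying these bounds proves the claim for any $K$.

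**Part 4.** Write $N_j,N_k$ for the counts and $\Gamma_j,\Gamma_k$ for the two random measures. With probability at least $c$,
$$\Gamma_j([0,1-\kappa])\ge1,\qquad\Gamma_j((1-\kappa,1])\le1,\qquad G_{N_j}\le2N_j .$$
On this event, $v_j-\theta_j\ge\kappa/(8N_j)$. Independently, with probability at least $c\min(1,N_k/N_j)^A$,
$$G_{N_k}\ge N_k/2,\qquad\Gamma_k([0,1])\le\kappa N_k/(40N_j).$$
On this event, $v_k-\theta_k\le\kappa/(20N_j)$. Since $|v_j-v_k|\le e^{-3M}\le\kappa/(20N_j)$, the two events together imply $\theta_k>\theta_j$. ∎

### E.3 Underestimating the best arm

Let $S_m$ count the ones among the first $m$ rewards of arm $1$, and let $R_m=2^m/\binom m{S_m}$. For $r\in[e^{M/36},e^{M/18}]$, let $\nu=\min\{m:R_m\ge r\}$. Since $R_0=1$ and $R_{m+1}\le2R_m$, we have $\nu\ge M/36$, and $R_\nu<2r$ when $\nu$ is finite. Define
$$\mathcal A_r=\big\{\nu\le M,\quad S_m\le m/2\text{ for all }m\le\nu,\quad S_\nu/\nu\in[1/10,1/3]\big\}.$$
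We bound its probability by a change of measure, in the spirit of [14]. Using a mixture of alternatives gives the sharp polynomial factor.

**Lemma 9.** $\mathbb P(\mathcal A_r)\ge cM/r$.

*Proof.* Under $\mathbb Q$, draw $q$ uniformly from $[0,1]$, and then let each reward equal $1$ independently with probability $q$.

Condition on $q\in[1/5,1/4]$. By the gambler's ruin formula, $S_m\le m/2$ for all $m$ with probability at least $2/3$. By Hoeffding's inequality, $S_m/m\in[1/10,1/3]$ for all $m\ge M/36$ with probability $1-o(1)$. Hoeffding's inequality also shows that $S_M\le M/3$ implies $R_M\ge e^{M/18}\ge r$. Hence $\mathbb Q(\mathcal A_r)\ge1/40$.

A reward sequence of length $m\le M$ has $\mathbb Q$-probability $1/\big((m+1)\binom m{S_m}\big)$. Its $\mathbb P$-probability is at least $2^{-m}(1-1/M)^M\ge2^{-m}/4$. The event $\mathcal A_r$ is determined at the stopping time $\nu$, so
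$$\mathbb P(\mathcal A_r)\ge\mathbb E_{\mathbb Q}\Big[\frac{\nu+1}{4R_\nu}\mathbf 1_{\mathcal A_r}\Big]\ge\frac{cM}r.\qquad∎$$

### E.4 Failing to recover

**Lemma 10.** *There is $c_0\in(0,1]$, independent of $M$ and $r$, with the following property. Conditionally on any reward sequence in $\mathcal A_r$, we have $\tau_\delta>t_r:=c_0r\varepsilon^{-b}$ with probability at least $1/2$.*

*Proof.* Note that $t_r\le e^M$. While $N_{n,1}\le\nu$, the empirical mean of arm $1$ is at most $\mu$, so $\hat\imath_n$ is a constant arm. By (12), the algorithm cannot stop at such a time $n\le t_r$. It suffices to show that, with probability at least $1/2$, arm $1$ does not receive its $(\nu+1)$-th pull by time $t_r$.

**Balance.** Each round after initialization pulls a constant arm with conditional probability at least $\bar\beta$. Also, up to time $e^M$, the pair formed by the leader and the challenger contains arm $1$ or a least-pulled constant arm. This is clear for $K=3$, and it follows from (12) for TCI.

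By time $n$, at most $2K\min_{j\ge2}N_{n,j}$ pulls have gone to a constant arm that was least pulled at that moment. Azuma's inequality and a union bound now show that, with probability $1-o(1)$, for all $n$ between $\max(K,M/36)$ and $e^M$,
$$n-N_{n,1}\ge\frac{\bar\beta n}2,\qquad N_{n,1}+2K\min_{j\ge2}N_{n,j}\ge\frac{\bar\beta n}2.\tag{13}$$
Fix $n\in[K,t_r)$ such that $N_{n,1}=\nu$ and (13) holds. Lemma 8 applies with $m=\nu$ and $R\ge r$. Since $\nu\le M$, (13) also gives
$$n\ge4M/\bar\beta\quad\Longrightarrow\quad\min_{j\ge2}N_{n,j}\ge cn/K.\tag{14}$$

**Arm 1 rarely maximizes a draw.** For any level $u$,
$$a_{n,1}\le\mathbb P_n(\theta_1\ge u)+\mathbb P_n\big(\max_{j\ge2}\theta_j<u\big).$$
Use $u_1$ when $n\le M^5$, and $u_2$ otherwise. Parts 1–3 of Lemma 8 and (13) give
$$a_{n,1}\le Ce^{-c\log^2M}\quad(n\le M^5),\qquad a_{n,1}\le C\varepsilon^b/r\quad(n>M^5).\tag{15}$$
This bounds the probability that arm $1$ is the leader. Suppose now that the leader is some $j\ge2$.

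**TC challenger.** By (P3) at $u_1$ and Part 1,
$$W_n(j,1)\ge\min\{N_{n,j}\varepsilon/6,\ \nu/196\}\ge\varepsilon/6.\tag{16}$$
By (12), arm $1$ is not the challenger.

**TCI challenger.** Here $K=M$ and $b=1$. Suppose that arm $1$ is the challenger. By (12), $N_{n,k}\ge\nu e^{W_n(j,1)-1}$ for every $k\notin\{1,j\}$. Thus
$$n\ge cM\nu\,e^{W_n(j,1)}.\tag{17}$$
In particular $n\ge cM^2$, so $N_{n,j}\ge cM$ by (14). Then (16) gives $W_n(j,1)\ge c\log^2M$, and (17) gives $n>M^5$.

Now (14) gives $N_{n,j}\ge cM^4$. By (P3) at $u_2$ and Part 2, $e^{W_n(j,1)}\ge\min\{e^{cM^2},cr/\nu\}=cr/\nu$. Finally, (17) gives $n\ge cMr>r/\varepsilon\ge t_r$, a contradiction.

**RS challenger.** Here $K=3$. Let $k$ be the other constant arm. Arm $1$ is the challenger with probability
$$\frac{a_{n,1}}{1-a_{n,j}}\le\frac{a_{n,1}}{\mathbb P_n(\theta_k>\theta_j)}.$$
By Part 4, this is at most $CM^{5A}a_{n,1}$ when $n\le M^5$. By Part 4 and (14), it is at most $Ca_{n,1}$ when $n>M^5$.

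**Conclusion.** Sum these bounds over $n<t_r$, using (15), and add the probability that (13) fails. The $(\nu+1)$-th pull occurs by time $t_r$ with probability at most
$$o(1)+CM^{5A+5}e^{-c\log^2M}+Ct_r\varepsilon^b/r=o(1)+Cc_0 .$$
This is at most $1/2$ when $c_0$ is small enough. ∎

### E.5 Proof of Theorem 1

By Lemmas 9 and 10, $\mathbb P(\tau_\delta>c_0r\varepsilon^{-b})\ge cM/r$ for all $r\in[e^{M/36},e^{M/18}]$. Hence
$$\mathbb E[\tau_\delta]\ge c_0\varepsilon^{-b}\int_{e^{M/36}}^{e^{M/18}}\frac{cM}r\,dr\ge c\,\frac{M^{2+b}}{\log^{2b}M}.$$
Take $M=\lfloor\sqrt{T/67}\rfloor$, so that $T^\star\le T$. ∎

## F Lower bound for count-penalized rules

*Proof of Theorem 3.* Let $\varepsilon=1/(4K)$ and $\rho=1/(20K^4)$. Arm $1$ is $\mathrm{Ber}(1-\varepsilon)$. Arm $j\ge2$ is constant, equal to $v_j=1-2\varepsilon+j\rho/K$. At $x=1-3\varepsilon/2$,
$$\mathcal K^-(F_1,x)\ge\varepsilon\big(\tfrac12-\log\tfrac32\big)\ge\frac\varepsilon{11},\qquad\mathcal K^+(F_j,x)\ge\log\frac{2\varepsilon-\rho}{3\varepsilon/2}\ge\frac14 .$$
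By (P3), $T^\star\le44K+4K=48K$. For $n\le K^2$ and distinct $j,k\ge2$,
$$W_n(j,k)\le2n\rho\le\frac1{10K^2}.$$

Consider the event that the first zero of arm $1$ is its $m$-th reward, for some $m\in[K/2,K]$. It has probability at least $\frac K2\varepsilon(1-\varepsilon)^K\ge3/32$. Work on this event, at times $n<K^2/4$.

Suppose that $N_{n,1}=m$. The empirical mean of arm $1$ is then $1-1/m\le1-4\varepsilon$, so $\hat\imath_n=j$ for some $j\ge2$. By (P3) at $x=1-3\varepsilon$ and Pinsker's inequality,
$$W_n(j,1)\ge2\varepsilon^2=\frac1{8K^2}>W_n(j,k)\qquad\text{for all }k\notin\{1,j\}.$$
Since $g_n$ is nondecreasing, arm $1$ can minimize the penalized cost only if $N_{n,k}>m$ for all these $k$. That would require $n>(K-2)m\ge K^2/4$. A forced pull of arm $1$ would require $n>m^2\ge K^2/4$. Hence $N_{n,1}\le m$ throughout.

It remains to check that the algorithm does not stop at these times. If $\hat\imath_n\ge2$, its cost against another constant arm is less than $1$. If $\hat\imath_n=1$, then $W_n(1,2)\le K\log\frac1{1-2\varepsilon}\le1$. Both values are below $c(n,\delta)$, so $\tau_\delta\ge K^2/4$. ∎
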